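# Alternation of canonical and noncanonical subsystems for the change-making problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how often a currency system can lose and regain optimality of the greedy algorithm as its coins are added in increasing order. A system is canonical if the greedy algorithm always uses the fewest coins, and its +/- class records which of its leading subsystems are canonical. We show that every string of $L$ signs is a substring of the class of a canonical system with $O(\tau^{L/2})$ types of coins, where $\tau=1.839\ldots$ is the tribonacci constant. We prove a matching lower bound of $\Omega(\tau^{L/2})$ for the alternating string. It follows that only an exponentially small fraction of the strings of length $n$ are classes of canonical systems. We also construct a system of class `+++-…-+` for every $n\ge13$ with $n\equiv1\pmod3$, a case that Adamaszek and Adamaszek expected to be impossible.

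## 1. Introduction

In the change-making problem, a value $v$ must be paid with as few coins as possible from a system $C=(c_1,\ldots,c_n)$ of integers $1=c_1<\cdots<c_n$. The problem is NP-hard [5]. The greedy algorithm always takes the largest coin that fits, and $C$ is called canonical if this is optimal for every $v$.

Adding a larger coin can destroy this property, and adding another can restore it. For example, $(1,2,4)$ is canonical, $(1,2,4,5)$ fails at $8=4+4$, and $(1,2,4,5,8)$ is canonical again. The history is recorded by the string `+++-+`, called the +/- class of the system [1].

Such repairs are the main obstacle to characterizing canonical systems. Suzuki and Miyashiro [10] settled the case of six types of coins by analyzing the two classes `++++-+` and `+++--+`. For general $n$, they characterized one family whose class ends in a single repair `+-+`, and they proposed extending their results to the general case.

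We ask how far this repair can be iterated, and which classes a general characterization would have to cover. Every finite sequence of failures and repairs turns out to be possible. However, $k$ repairs in immediate succession require $\Theta(\tau^k)$ types of coins, and up to a constant factor no other sequence of the same length requires more. We deduce that the number of classes grows exponentially, with a base strictly between $1.57$ and $2$. We also refute a conjecture from [1].

Section 2 states the results and reviews earlier work. Section 3 proves the matching bounds. Section 4 passes from substrings to entire classes and concludes the paper.

## 2. Change-making problem and +/- classes

### 2.1. Definitions and bounds on +/- classes

Let $\mathrm{grd}_C(v)$ and $\mathrm{opt}_C(v)$ be the numbers of coins in the greedy representation and in an optimal representation of $v$. A value with $\mathrm{opt}_C(v)<\mathrm{grd}_C(v)$ is a *counterexample*, and a system without one is *canonical*. We write
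$$C_i=(c_1,\ldots,c_i),\qquad c_0=0,\qquad A=\{c_0,c_1,\ldots,c_n\},\qquad g_i=c_i-c_{i-1}.$$

**Definition 1** (Adamaszek and Adamaszek [1]). The *+/- class*, or simply *class*, of $C$ is the string of $n$ signs that has `+` in position $i$ exactly when $C_i$ is canonical.

Substrings are always contiguous, and an exponent on a string denotes repetition.

**Definition 2.** Let $f(L)$ be the least $n$ such that each string of $L$ signs is a substring of the class of some canonical system with at most $n$ types of coins. The system may depend on the string.

It is not evident that $f(L)$ is finite. Our main result determines it up to a constant factor. Let $\tau=1.839286\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$.

**Proposition 1.** *For every $L\ge1$,*
$$\tau^{L/2-12}\le f(L)\le 5\tau^{L/2}+L+3.$$
*The lower bound is forced by the alternating string* `+-+-…` *alone.*

The other two results concern entire classes.

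**Proposition 2.** *For every $n\ge5$ with $n\notin\{7,10\}$, there is a system of class ${+}{+}{+}\,{-}^{n-4}\,{+}$.*

**Proposition 3.** *Let $P_n$ be the number of distinct classes of canonical systems with $n$ types of coins. Then $\lambda=\lim_{n\to\infty}P_n^{1/n}$ exists, and $1.57<\lambda<2$.*

### 2.2. Related results on +/- classes

The proof of Proposition 1 needs only one earlier result, the one-point theorem.

**Theorem 1** (Magazine, Nemhauser, and Trotter [6]; Hu and Lenard [4]; see also [3]). *Suppose that $C_i$ is canonical, and let $q=\lceil c_{i+1}/c_i\rceil$. Then $C_{i+1}$ is canonical if and only if $\mathrm{grd}_{C_{i+1}}(qc_i)\le q$.*

The class of a given system can be computed in polynomial time by Pearson's algorithm [8]. The converse question of which strings are classes was raised in [1, Section 6]. The class of a canonical system with $n\ge3$ begins with `+++` [1, 2], but no system has class `+++-+-+` [1, Proposition 6.1]. This last result is the closest predecessor of our lower bound. We know of no earlier bound for longer alternations.

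On the constructive side, the family in [10, Theorem 12] is $(1,2,\ldots,n-3,a,a+1,2a)$ with $a>n-2$, and its class is ${+}^{n-2}{-}{+}$. At the opposite extreme, the following is known.

**Theorem 2** (Adamaszek and Adamaszek [1, Section 6]; Van Cott and Zhang [11, Section 4]). *If $n\ge5$ and $n\equiv0$ or $2\pmod3$, there is a system of class ${+}{+}{+}\,{-}^{n-4}\,{+}$.*

The authors of [1] suggested that no such system exists for $n\equiv1\pmod 3$. The computer search in [11, Section 5] also indicated a dependence on $n$ modulo $3$. Proposition 2 refutes the suggestion for all $n=13,16,19,\ldots$.

## 3. Number of types of coins needed for a prescribed substring

This section proves Proposition 1. We begin with four elementary lemmas. Lemma 1 is a standard argument from [1]. Lemma 3 carries out, at an arbitrary position, a computation made for five and six types of coins in [1, 10, 11].

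**Lemma 1.** *Suppose that $C_i$ is canonical and $x,y\in\{c_0,\ldots,c_i\}$. If $c$ is the largest element of this set with $c\le x+y$, then $x+y-c\in A$.*

*Proof.* The greedy representation of $x+y$ in $C_i$ has at most two coins. ∎

**Lemma 2.** *If $C_i$ is canonical, then $g_j\le g_i$ for all $j\le i$. In particular, $c_i\le i g_i$.*

*Proof.* Suppose that $g_j>g_i$. Then $c_j+c_{i-1}>c_i$, so Lemma 1 gives $c_j-g_i\in A$. But this number lies strictly between $c_{j-1}$ and $c_j$. ∎

**Lemma 3.** *Suppose that the class has* `+-+` *in positions $j,j+1,j+2$. Write $M=c_j$, $B=c_{j+1}=M+\delta$, and $N=c_{j+2}$. Then $M-\delta\notin A$, whereas*
$$p=2M-N,\qquad y=p+\delta,\qquad z=p+2\delta$$
*all belong to $A$. Moreover, $z<M$.*

*Proof.* Let $q=\lceil B/M\rceil$. By Theorem 1, $\mathrm{grd}_{C_{j+1}}(qM)>q$. As $C_{j+2}$ is canonical, we must have $N\le qM<M+B$. Lemma 1 now shows that $y=M+B-N$ and $z=2B-N$ are positive elements of $A$.

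Since $z<B$, we have $z\le M$, and so $\delta=z-y<M$. Thus $q=2$ and $N\le2M$, and Lemma 1 gives $p\in A$. The inequality $\mathrm{grd}_{C_{j+1}}(2M)>2$ implies $M-\delta\notin A$. Finally, $z\ne M$ because $z-\delta\in A$. ∎

**Lemma 4.** *A system $C$ with largest coin $N$ is canonical if both of the following hold.*

- *(a) If $x,y\in A$ and $x+y\ge N$, then $x+y-N\in A$.*
- *(b) Every $v<N$ has $\mathrm{grd}_C(v)\le3$. If in addition $v<N/2$ or $v$ is a sum of two coins, then $\mathrm{grd}_C(v)\le2$.*

*Proof.* For a given value, choose an optimal representation with as many coins $N$ as possible. Suppose that it has $u$ other coins, of total value $T$. It suffices to show that $\mathrm{grd}_C(T)\le u$.

By (a), any two of these $u$ coins have sum less than $N$. The case $u\le1$ is trivial, and the case $u=2$ follows from (b). For $u\ge3$, we have $T<uN/2$. If $u=3$, then $T<N$ or $0\le T-N<N/2$, and (b) gives $\mathrm{grd}_C(T)\le3$. If $u\ge4$, then $\mathrm{grd}_C(T)\le\lfloor (u-1)/2\rfloor+3\le u$. ∎

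The argument now has two parts. Lemmas 5 and 6 show that the gaps along an alternating substring grow at least at the tribonacci rate. Lemma 7 shows that the coins nevertheless cannot double until the last few steps. Together they give the lower bound, Theorem 3. Lemmas 8–10 then give the matching construction, Theorem 4.

For Lemmas 5–7, suppose that ${+}({-}{+})^k$ occurs in the class of $C$, starting at position $j$. Put
$$M_i=c_{j+2i}\quad(0\le i\le k),\qquad B_i=c_{j+2i+1}\quad(-1\le i<k).$$
Thus $B_{-1}<M_0<B_0<M_1<\cdots<M_k$ are consecutive elements of $A$. Define
$$m_i=M_i-B_{i-1},\qquad \delta_i=B_i-M_i,\qquad D_i=M_{i+1}-M_i=\delta_i+m_{i+1}.$$
By Lemma 2, $m_i$ is nondecreasing. For $0\le i<k$, Lemma 3 provides three elements of $A$,
$$p_i=M_i-D_i,\qquad y_i=M_i-m_{i+1},\qquad z_i=B_i-m_{i+1}.$$
They form an arithmetic progression with difference $\delta_i$, and
$$z_i\le B_{i-1},\qquad M_i-\delta_i\notin A. \tag{1}$$

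**Lemma 5.** *The following inequalities hold.*

- *(a) For $1\le i<k$, we have $y_i\le B_{i-2}$ and $m_{i+1}\ge M_i-B_{i-2}=D_{i-1}+m_{i-1}$.*
- *(b) For $2\le i<k$, we have $p_i\le B_{i-3}$.*
- *(c) For $3\le i<k$, we have $D_i\ge\min\{D_{i-1}+2m_{i-1},\ D_{i-1}+D_{i-2}+D_{i-3}\}$.*

*Proof.* For $0\le h<k$, we claim that
$$z_i\le B_h\ \Longrightarrow\ y_i\le B_{h-1}. \tag{2}$$
Otherwise $(y_i,z_i)=(M_h,B_h)$, so $p_i=M_h-\delta_h$, contrary to (1). Taking $h=i-1$ proves (a).

For (b) and (c), we distinguish two cases.

- If $z_i\ge M_{i-1}$, then
$$p_i=2y_i-z_i\le 2B_{i-2}-M_{i-1}=z_{i-2}\le B_{i-3}.$$
Hence $D_i\ge M_i-z_{i-2}=D_{i-1}+2m_{i-1}$.
- Otherwise $z_i\le B_{i-2}$, and (2) gives $p_i<y_i\le B_{i-3}$. For $i\ge3$, this means $p_i\le M_{i-3}$. Hence $D_i\ge D_{i-1}+D_{i-2}+D_{i-3}$. ∎

**Lemma 6.** *For $0\le i\le k$, we have $m_i\ge\tau^{i-2}m_0$.*

*Proof.* We prove this together with
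$$D_i\ge(\tau^2-1)\tau^{i-2}m_0\qquad(0\le i<k).$$
Monotonicity and Lemma 5(a) give $D_0>m_1\ge m_0$, $D_1>m_2\ge2m_0$, and $D_2>m_3\ge3m_0$, whenever these terms are defined. Since $\tau^2-1<3$, the claims hold for $m_0,m_1,D_0,D_1,D_2$.

The induction step for $m_{i+1}$ is Lemma 5(a). The step for $D_i$ is Lemma 5(c), where we use $\tau^2+1=\tau(\tau^2-1)$ for the first term of the minimum and $\tau^2+\tau+1=\tau^3$ for the second. ∎

**Lemma 7.** *If $k\ge10$, then $B_{k-9}<2M_0$.*

*Proof.* Put $h=k-6$, and suppose that $B_{h-3}\ge2M_0$. We derive a contradiction in three steps.

First, we show that $m_i>p_i$ for $h<i<k$. Let $e_i=M_i-2B_{i-2}$. From $M_{i+1}=2M_i-p_i$ and $2B_{i-1}=M_i+z_{i-1}$, we obtain
$$e_{i+1}=M_i-p_i-z_{i-1}\qquad(1\le i<k).$$
For $i\ge2$, Lemma 5(b) and (1) therefore give $e_{i+1}\ge e_i+B_{i-2}-B_{i-3}$. Thus $e_i-B_{i-3}$ is nondecreasing for $i\ge2$. Its initial value is
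$$M_1-p_1-z_0-B_{-1}>-2M_0,$$
because $p_1$, $z_0$, and $B_{-1}$ are all less than $M_0$. Consequently, $e_i>0$ for $h\le i\le k$. Lemma 5 now yields
$$m_i\ge M_{i-1}-B_{i-3}>B_{i-3}\ge p_i\qquad(h<i<k). \tag{3}$$

Second, fix $i$ with $h<i<k$, and consider the values $M_i+M_{i-1}$ and $M_i+B_{i-1}$. Both exceed $B_i$, since $\delta_i\le y_i\le B_{i-2}$. Both are less than $M_{i+1}$, since (3) gives
$$M_i+B_{i-1}=2M_i-m_i<2M_i-p_i=M_{i+1}.$$
Applying Lemma 1 to the subsystem ending in $M_{i+1}$, we obtain
$$M_{i-1}-\delta_i\in A,\qquad w_i:=B_{i-1}-\delta_i\in A.$$
The first membership and (1) imply $\delta_i\ne\delta_{i-1}$, so $w_i\ne M_{i-1}$. Hence $w_i\le B_{i-2}$, that is,
$$\delta_i\ge B_{i-1}-B_{i-2}>m_{i-1}\qquad(h<i<k). \tag{4}$$
Also $\delta_i\ne m_i$, by (1) and $M_i-m_i\in A$. Thus $w_i$ and $z_{i-1}=B_{i-1}-m_i$ are distinct elements of $A$, both at most $B_{i-2}$. It follows that
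$$w_i+z_{i-1}\le B_{i-2}+M_{i-2}=2B_{i-2}-\delta_{i-2}. \tag{5}$$

Third, put $q_i=2B_{i-1}-B_i=z_{i-1}-\delta_i$. Subtracting $B_{i-1}$ from (5) gives
$$q_i\le q_{i-1}-\delta_{i-2}\qquad(h<i<k).$$
By (1), (3), and (4), we have $q_h<B_{h-2}<m_{h+1}<\delta_{h+2}$. Therefore $q_{h+4}\le q_h-\delta_{h+2}<0$. Since $h+5=k-1$, Lemma 5(a) and (4) give
$$p_{h+5}=y_{h+5}-\delta_{h+5}\le B_{h+3}-(B_{h+4}-B_{h+3})=q_{h+4}<0.$$
This contradicts $p_{h+5}\in A$. ∎

**Theorem 3.** *If ${+}({-}{+})^k$ occurs in the class of a system, starting at position $j$, then*
$$j\ge c_j/g_j\ge\tau^{k-11}.$$

*Proof.* The first inequality is Lemma 2. The second is trivial for $k\le11$. For $k\ge12$, Lemmas 6 and 7 give
$$\tau^{k-11}g_j\le m_{k-9}\le M_{k-9}-M_0<M_0=c_j.\qquad∎$$

We turn to the construction. To a finite sequence $\gamma=(d_1,\ldots,d_t)$ of positive integers, associate a set $S(\gamma)$ as follows. The empty sequence has the set $\mathbb Z_{\ge0}$, and *appending* $d$ changes $S$ into $\{0\}\cup(d+S)$.

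Call a set *closed* if it is closed under addition. The closed sets arising here are numerical semigroups, and the operation $S\mapsto\{0\}\cup(d+S)$ with $d\in S$ is familiar from their theory [9]. We also use it with $d\notin S$.

**Lemma 8.** *Let $K$ be a positive integer that is at least every term of $\gamma$. The system*
$$C(K,\gamma)=(1,2,\ldots,K,\ K+d_1,\ \ldots,\ K+d_1+\cdots+d_t)$$
*is canonical if and only if $S(\gamma)$ is closed.*

*Proof.* Let $N$ be the largest coin. Induction on $t$ gives
$$S(\gamma)=\{N-a:a\in A\}\cup\{N+1,N+2,\ldots\}.$$
Thus closedness is equivalent to condition (a) of Lemma 4, which is necessary by Lemma 1. All gaps are at most $K$, so every $v<N$ is paid greedily with at most two coins. Hence condition (b) always holds. ∎

A *label* of a closed set $S$ is a vector $(m,G,E,F)$ such that $m$ is the least positive element of $S$ and
$$G,\ E,\ F,\ 2E-F\in S,\qquad m<G<2m,\qquad 0<F-E<m.$$
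A *block* is a string ${+}^s{-}^r{+}$ with $s\ge0$ and $r\ge1$. Its length is $\ell=s+r+1$.

**Lemma 9.** *Let $S$ be a closed set with label $(m,G,E,F)$, and let a block of length $\ell$ be given. One can append $\ell$ positive integers so that the successive sets are closed exactly at the plus signs of the block. The final set has the label below, whose first entry is at least $m$ and at least every appended integer.*

| Type | Block | New label |
|---|---|---|
| I | $s=0,\ r=1$ | $(E,\ F,\ F+m,\ F+2m)$ |
| II | $s=1,\ r=1$ | $(G+m,\ G+2m,\ 2G+2m,\ 3G+2m)$ |
| III | $s\ge2,\ r=1$ | $(3m,\ 4m,\ 6m,\ 8m)$ |
| IV | $r\ge2$ | $(b,\ b+m,\ 2b+m,\ 2b+2m)$, where $b=G+(\ell-3)m$ |

**Lemma 10.** *Start from $(2,3,3,4)$ and apply the maps in Lemma 9 for blocks of total length $t$. The first entry of the resulting vector is at most $2.5\,\tau^{t/2}$.*

These two lemmas are verified in Appendices A and B.

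**Theorem 4.** *For every string $W$ of $L$ signs, there is an integer $K\le5\tau^{L/2}$ such that ${+}^{K+1}\,W\,{-}{+}$ is the class of a canonical system.*

*Proof.* Cutting $W{-}{+}$ after each occurrence of `-+` divides it into blocks. Begin with the sequence $(2)$, whose set $\{0,2,3,\ldots\}$ is closed and has label $(2,3,3,4)$. Apply Lemma 9 to the blocks in order, and call the resulting sequence $\gamma$.

Let $K$ be the first entry of the final label. It is at least every term of $\gamma$, and Lemma 10 gives $K\le2.5\,\tau^{(L+2)/2}<5\tau^{L/2}$. Applying Lemma 8 to each initial part of $\gamma$ shows that $C(K,\gamma)$ has the stated class. ∎

For example, $W={-}{+}$ gives $(1,2,3,4,5,6,8,9,12,14,20)$, whose class is `+++++++-+-+`.

The two bounds together establish Proposition 1.

**Theorem 5.** *For every $L\ge1$, we have $\tau^{L/2-12}\le f(L)\le5\tau^{L/2}+L+3$.*

*Proof.* The upper bound follows from Theorem 4. The string `+-+-…` of length $L$ begins with ${+}({-}{+})^k$, where $k=\lfloor(L-1)/2\rfloor\ge L/2-1$. Theorem 3 gives the lower bound. ∎

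## 4. Generalization and conclusion

Theorem 4 allows a long initial run of plus signs. We now consider entire classes, beginning with those that have only three initial plus signs.

**Theorem 6.** *Let $t=7$ or $t\ge9$. The system whose coins are*
$$\{2,5,8,14\}\cup\{1,4,7,\ldots,3t+1\}\cup\{3t+7\}$$
*has $n=t+6$ types of coins and class ${+}{+}{+}\,{-}^{n-4}\,{+}$.*

The first member of this family is
$$(1,2,4,5,7,8,10,13,14,16,19,22,28).$$

*Proof.* We apply Lemma 4 with $N=3t+7\ge28$. For (a), it suffices to consider coins $x,y\le N-6$ with $x+y\ge N$. Congruences below are modulo $3$.

- If $x\equiv y\equiv1$, then $x+y-N\equiv1$ and $x+y-N\le N-12$. This number is a coin.
- If $x\equiv1$ and $y\equiv2$, then $x+y-N\equiv2$ and $x+y-N\le8$. This number is a coin.
- If $x\equiv y\equiv2$, then $x+y\le28\le N$, so $x+y-N=0$.

For (b), all gaps except the last are at most $3$, and the last is $6$. Since $1,2,4,5$ are coins, every $v<N$ is paid greedily with at most two coins, except for $N-3$, which takes three.

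Now $N-3>N/2$ and $N-3\equiv1$. Two coins with this sum would both belong to $\{2,5,8,14\}$. Such a sum is at most $22$ or equal to $28$, whereas $N-3$ is $25$ or at least $31$. Hence (b) holds, and the system is canonical.

The subsystems $(1)$, $(1,2)$, and $(1,2,4)$ are canonical by Theorem 1. Every other proper leading subsystem violates Lemma 1, as the following table shows.

| Largest coin $M$ | $5$ | $7$ | $8$ | $10$ | $13$ | $14$ | $16\le M\le3t+1$ |
|---|---|---|---|---|---|---|---|
| $x+y$ | $4+4$ | $5+5$ | $7+7$ | $8+8$ | $8+8$ | $13+13$ | $(M-3)+14$ |
| $x+y-M\notin A$ | $3$ | $3$ | $6$ | $6$ | $3$ | $12$ | $11$ |

This determines the class. ∎

Theorems 2 and 6 prove Proposition 2. We use it together with Theorem 3 to prove Proposition 3.

**Theorem 7.** *The limit $\lambda=\lim P_n^{1/n}$ exists and satisfies $1.57<\lambda<2$.*

*Proof. Existence.* Let $C$ be canonical with largest coin $M$, and let $C'=(1,c'_2,\ldots,c'_r)$ be any system. Let $C''$ consist of $C$ followed by $Mc'_2,\ldots,Mc'_r$. Then
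$$\mathrm{grd}_{C''}(v)=\mathrm{grd}_{C'}(\lfloor v/M\rfloor)+\mathrm{grd}_C(v\bmod M).$$
Multiplying a counterexample to $C'$ by $M$ gives a counterexample to $C''$.

Conversely, suppose that $C'$ is canonical. In an optimal representation of $v$ in $C''$, replace the coins from $C$ by the greedy representation of their total in $C$. The coins below $M$ then pay $v\bmod M$. The other coins, divided by $M$, represent $\lfloor v/M\rfloor$ in $C'$. Hence $C''$ is canonical.

Apply this equivalence to every leading subsystem of $C'$. The class of $C''$ is then the class of $C$ followed by the class of $C'$ without its first sign. Therefore $P_{s+t+1}\ge P_{s+1}P_{t+1}$, and the limit exists by Fekete's lemma.

*Lower bound.* By this construction and Proposition 2, an initial `+` may be followed by any concatenation of the strings
$${+}\qquad\text{and}\qquad {+}{+}\,{-}^{t-3}\,{+}\quad(t\ge4,\ t\ne6,9).$$
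Different concatenations give different strings, because the runs of minus signs identify the pieces. Their generating function by length is $1/(1-\varphi(x))$, where
$$\varphi(x)=x+\frac{x^4}{1-x}-x^6-x^9.$$
Since $\varphi(1/1.57)>1.006$, its radius of convergence is less than $1/1.57$. Thus $\lambda>1.57$.

*Upper bound.* For a system $C$, put $\rho_0=0$ and $\rho_j=c_j/\max_{i\le j}g_i$. Clearly $\rho_{j+1}\le\rho_j+1$. If the signs in positions $j+1,\ldots,j+5$ are `+-+-+`, then Lemmas 2 and 5(a) give $g_{j+5}\ge2g_{j+1}$ and $g_{j+1}\ge g_i$ for all $i\le j$. In that case, $\rho_{j+5}\le\rho_j/2+5$.

Set $w=55$, and divide a string into groups of $w$ signs. Starting from $R=0$, read the groups in order and update $R$ to
$$R'=\begin{cases}R/2+w&\text{if the group begins with }{+}{-}{+}{-}{+},\\ R+w&\text{otherwise.}\end{cases}$$
If the string is the class of $C$, then $\rho_{wb}\le R$ after $b$ groups. If the next group is ${+}({-}{+})^{27}$, Theorem 3 therefore requires
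$$R\ge\tau^{16}-1>256w.$$
Call a string *admissible* if this particular group is never read while $R<256w$. Every class whose length is a multiple of $w$ is admissible.

Put $H=2^{w+1}w$. Give each admissible string the weight $R+H$, using its final value of $R$, and give all other strings weight zero. Consider the $2^w$ extensions of an admissible string by one group. Their mean value of $R'+H$ is
$$R+H-R/64+w.$$
If $R\ge256w$, this is at most $R+H-R/128-w$. If $R<256w$, one extension has weight zero, which lowers the mean weight by at least $2^{-w}H=2w$. In both cases, the mean weight is at most
$$R+H-R/128-w\le(1-2^{-w-1})(R+H).$$

The total weight of the strings with $b$ groups is consequently at most $H(2^w-\tfrac12)^b$. Each admissible string has weight at least $H$, so $P_{wb}\le(2^w-\tfrac12)^b$. Hence $\lambda<2$. ∎

The alternation bound also restricts the form that a description of all classes can take.

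**Corollary 1.** *The classes of canonical systems do not form a context-free language. In particular, no finite automaton recognizes them.*

*Proof.* Otherwise the classes of the form ${+}^j({-}{+})^k$ would form a context-free language, by intersection with a regular language. By Parikh's theorem [7], their vectors of letter counts would form a finite union of translates of finitely generated additive monoids. Theorem 4 shows that $k$ is unbounded, so one of these monoids has a generator with a positive number of minus signs. Adding it repeatedly gives classes with $k\to\infty$ and $j=O(k)$, contrary to Theorem 3. ∎

In summary, the maximum number of immediately successive repairs `+-+` in a system with $n$ types of coins is $\log_\tau n+O(1)$. An extension of [10] that treats the classes one at a time must handle exponentially many nonempty cases, although almost all strings are not classes.

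We have not optimized the constants, and our upper bound on $\lambda$ is only slightly below $2$. This paper does not determine $\lambda$ or settle the cases $n=7$ and $n=10$ excluded from Proposition 2.

## Appendix A. Proof of Lemma 9

Let $S$ be closed and let $d>0$. If $d\in S$, then $\{0\}\cup(d+S)$ is closed. If $d\notin S$, it is not closed, because it contains $d$ but not $2d$. We use these two facts throughout.

*Type I.* Put $x=F-E$. Since $0<x<m$, we have $x\notin S$. As $E-x\in S$, the element $E$ is positive, so $E\ge m>x$. Then $E-x$ is a positive element of $S$, and hence $E>m$.

Append $x$ and then $E$. The first set is not closed, and the second is
$$S'=\{0,E\}\cup(F+S).$$
It is closed because $E,F\in S$ and $2E=F+(2E-F)\in F+S$. Its least positive element is $E$, and it contains $F$, $F+m$, and $F+2m$. Since $E<F<2E$ and $m<E$, it has label $(E,F,F+m,F+2m)$.

*Types II and III.* Put $a=G$ if $s=1$, and $a=2m$ if $s\ge2$. Append $s-1$ copies of $m$. All resulting sets are closed. The current set has least positive element $m$ and contains $a$.

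Next append $a$. Since $a>m$, this gives a closed set with label $(a,a+m,a+m,a+2m)$. The construction for type I now appends $m$ and $a+m$, and produces the label
$$(a+m,\ a+2m,\ 2a+2m,\ 3a+2m).$$
Substituting the two values of $a$ gives the stated labels.

*Type IV.* Append $s$ copies of $m$. All resulting sets are closed, and the current one is
$$T=\{im:0\le i<s\}\cup(sm+S).$$
Its least positive element is $m$. Put
$$d=G+(s-1)m>0,\qquad b=d+(r-1)m=G+(\ell-3)m.$$
The number $d$ is not a multiple of $m$, and $d-sm=G-m\notin S$. Thus $d\notin T$. On the other hand, $b=sm+G+(r-2)m\in T$.

Append $d$ and then $r-1$ copies of $m$. The successive sets are
$$U_i=\{0,m,\ldots,im\}\cup(im+d+T)\qquad(0\le i<r).$$
The set $U_0$ is not closed because $d\notin T$. For $i\ge1$, closedness would imply $(i+1)m\in U_i$, and hence $m-d\in T$. This is impossible, since $m-d$ is nonzero and less than $m$.

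Finally, append $b$. This gives
$$S'=\{0\}\cup\{b,b+m,\ldots,b+(r-1)m\}\cup(2b+T).$$
Every nonzero element of $S'$ belongs to $b+T$. The sum of two such elements therefore lies in $2b+T$, so $S'$ is closed. Since $b>m$ and $r\ge2$, it has label $(b,b+m,2b+m,2b+2m)$.

In all four types, the last appended integer is the largest. It exceeds $m$ and equals the first entry of the new label. ∎

## Appendix B. Proof of Lemma 10

Put $\sigma=\sqrt\tau=1.356203\ldots$, so that $\sigma^3=2.494446\ldots$ and $\sigma^4=3.382975\ldots$. Normalize the map for a block of length $\ell$ by dividing it by $\sigma^\ell$. Each normalized map is linear with nonnegative coefficients, so it preserves componentwise inequalities. Define
$$\begin{aligned}
v_0&=(1,\ \tau-\tau^{-1},\ \tau,\ \tau^2-1)=(1,\ 1.295597\ldots,\ 1.839286\ldots,\ 2.382975\ldots),\\
v_1&=(0.921,\ 1.322,\ 1.841,\ 2.361),\\
v_2&=(1.001,\ 1.284,\ 1.785,\ 2.286).
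\end{aligned}$$
We claim that every normalized map sends each $v_i$ to a vector bounded above by one of $v_0,v_1,v_2$.

For types I and II, the images are as follows. The first entry of the table is exact, by $\tau^3=\tau^2+\tau+1$. All decimal coordinates are rounded upward.

| Input | Type I | Type II |
|---|---|---|
| $v_0$ | $v_0$ | $(0.921,1.322,1.841,2.360)\le v_1$ |
| $v_1$ | $(1.001,1.284,1.785,2.286)\le v_2$ | $(0.900,1.269,1.799,2.329)\le v_1$ |
| $v_2$ | $(0.971,1.243,1.788,2.332)\le v_0$ | $(0.917,1.318,1.833,2.347)\le v_1$ |

For the other types, we use only that all three inputs have $m\le1.001$ and $G\le1.322$. In type III, we have $\ell\ge4$, so the image is at most
$$1.001\,\sigma^{-4}(3,4,6,8)\le(0.888,\ 1.184,\ 1.776,\ 2.368)\le v_0.$$

In type IV, we have
$$b+m/2\le1.8225+1.001(\ell-3)\le0.9\,\sigma^\ell\qquad(\ell\ge3).$$
The last inequality is checked directly for $\ell=3,4$. It then follows by induction, because $0.9\,\sigma^4(\sigma-1)>1.08$. Also $m/2\le0.21\,\sigma^\ell$. The image is therefore at most $(0.9,\ 1.11,\ 1.8,\ 2.22)\le v_0$. This proves the claim.

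Finally, $(2,3,3,4)\le2.4\,v_0$. After blocks of total length $t$, the vector is thus at most $2.4\,\sigma^t v_i$ for some $i$. Its first entry is at most $2.4\cdot1.001\,\sigma^t<2.5\,\tau^{t/2}$. ∎
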